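# Reduction of Strongly Monotone Parameterized Variational Inequalities to Jointly Convex Programs

Claude

*Autonomous unpublished manuscript*

We consider variational inequalities with smooth data and constraints $G(x,u)\in Q$, where $u\in\mathbb R^k$ is a parameter and $Q$ is an arbitrary closed convex set. Suppose that Robinson's constraint qualification holds and that a strong second order (strong monotonicity) condition holds for every Lagrange multiplier. We prove that the local solution is then the minimizer of $\|x\|^2+g(x,u)$ for a function $g$ that is convex in $(x,u)$ jointly. Symmetry, uniqueness of multipliers and second order regularity are not required. For strongly monotone problems with jointly convex constraints and bounded multipliers the reduction is global, holds in Hilbert spaces, and loses a factor depending only on $k$. We also characterize the local solution mappings, up to auxiliary coordinates: they are exactly the mappings whose expected quadratic variation along martingales is bounded. The main step constructs a convex value function from a pairwise monotonicity inequality, by means of a multiscale estimate for the linearized Monge–Ampère operator.

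*Key words:* variational inequalities; sensitivity analysis; strong monotonicity; gap functions; optimal value function; metric projection; contact sets

*MSC2020 subject classification:* Primary: 90C31; secondary: 90C33, 49J40, 47H05

---

**1. Introduction.** This paper is concerned with the way in which solutions of the variational inequality

$$F(x,u)\in N_{K(u)}(x),\qquad K(u):=\{x\in\mathbb R^n:\ G(x,u)\in Q\},\tag{1.1}$$

depend on a parameter $u\in\mathbb R^k$. Here $F$ takes values in $\mathbb R^n$, $G$ takes values in a finite dimensional Euclidean space $Y$, the set $Q\subset Y$ is closed and convex, and $N_{K(u)}(x)$ is the polar of the contingent cone. We keep the sign convention of Shapiro [19]. Thus minimization of a function $f$ corresponds to $F=-\nabla_xf$, and strong monotonicity refers to $-F$.

Shapiro [19] observed that the perturbation theory of (1.1) lags behind that of optimization problems, and attributed this in part to the lack of duality. He used the regularized gap function of Auchmuty [1] and Fukushima [10] to turn (1.1) into an optimization problem. Under Robinson's constraint qualification and quadratic growth of the gap function, he obtained upper Hölder continuity of degree $\frac12$. His upper Lipschitz estimate for moving sets requires a stricter qualification, which makes the multiplier unique.

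Continuity and Hölder estimates for strongly monotone problems go back to Dafermos [4] and Yen [23]. Later refinements include the Hölderian full stability of Mordukhovich and Nghia [16] and the isolated calmness results of Gfrerer and Mordukhovich [11]. Without uniqueness of multipliers, Lipschitz continuity can fail even for a strongly convex quadratic program (Robinson [18]; see also Mestres et al. [14]).

These results extend individual estimates from optimization to variational inequalities. We ask whether the two theories have different solution mappings at all. For comparison we take the problems

$$\operatorname*{Min}_{x}\ \|x\|^2+g(x,u),\qquad g\ \text{convex in }(x,u).\tag{1.2}$$

Joint convexity is what gives (1.2) a convex optimal value function and a conjugate duality theory. The familiar reformulations of (1.1) do not have this form. The regularized gap problem is nonconvex in general. The Fitzpatrick function [9] of a monotone problem gives a convex program for each fixed $u$, but that program contains a bilinear term in $u$ and a dual variable.

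We show that the solution mappings are nevertheless the same. For smooth data, under Robinson's constraint qualification and a strong second order condition for every multiplier, the local solution of (1.1) is the solution of a problem (1.2) (Theorem 4.2). For strongly monotone problems with jointly convex constraints and bounded multipliers there is a global version in Hilbert spaces (Theorem 4.1). Its constant does not depend on the dimension of $x$ or on the asymmetry of $F$. Theorem 5.1 describes the resulting class of local solution mappings intrinsically. These are existence results, and the function $g$ is in general nonsmooth.

The reduction rests on the relation between two inequalities. Solutions $x(u)$ of the variational inequalities just described satisfy

$$\|x(u')-x(u)\|^2\le\langle p(u')-p(u),\,u'-u\rangle,\tag{1.3}$$

where $p$ is a bounded mapping built from Lagrange multipliers. Solutions of (1.2) are characterized by

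$$\|x(u')-x(u)\|^2\le V(u')-V(u)-\langle q(u),\,u'-u\rangle,\tag{1.4}$$

where $V$ is the optimal value function and $q(u)\in\partial V(u)$. Adding two copies of (1.4) gives (1.3) with $p=q/2$. Our main result, Theorem 3.1, is the converse: on any subset of $\mathbb R^k$, inequality (1.3) with bounded $p$ implies (1.4) with $\sup\|q\|\le C_k\sup\|p\|$.

If $x(\cdot)$ is Lipschitz, a quadratic $V$ satisfies (1.4), although with a constant that depends on the Lipschitz modulus. In general there are two obstacles. The mapping $p$ need not be a gradient, and even when it is, its potential need not satisfy (1.4) (see Remark 3.1).

The proof uses contact sets as in the Aleksandrov–Bakelman–Pucci maximum principle (Gilbarg and Trudinger [12, §9.1]), together with the linearized Monge–Ampère operator (Caffarelli and Gutiérrez [3]). Second derivative estimates for this operator were obtained by Gutiérrez and Tournier [13] under bounds on the Monge–Ampère measure. No such bounds are available here. Summing the errors of affine approximation over all scales is an idea familiar from Dorronsoro [6], and averaging locally strict subsolutions is borrowed from Fathi and Siconolfi [8].

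Estimates for contact sets are collected in §2, and the value function is constructed in §3. The reduction theorems are proved in §4. The characterization of solution mappings and two quantitative consequences are given in §5.

Throughout, "smooth" means $C^\infty$, and $B(a,r)$ is the closed Euclidean ball. For symmetric matrices, $\langle A,A'\rangle:=\operatorname{tr}(AA')$ and $\preceq$ is the semidefinite order. For a differentiable scalar or vector valued mapping $g$ we write

$$R_g(a,u):=g(u)-g(a)-Dg(a)(u-a).$$

Mollification means convolution with a smooth, even, compactly supported probability density whose support shrinks to the origin. A *finite martingale* is a martingale $\xi_0,\dots,\xi_N$ that takes finitely many values.

**2. Preliminary results.** We work first with periodic data, which eliminates boundary terms. A mapping on $\mathbb R^k$ is *periodic* if it is invariant under translations by $\mathbb Z^k$. Put $\Omega:=[0,1)^k$. For $\rho>0$, let $\mathcal P_\rho$ be the set of functions $v$ such that $v(u)-\frac12\rho\|u\|^2$ is continuous and periodic. If $v\in\mathcal P_\rho$ and $m\in\mathbb Z^k$, then $v(\cdot+m)-v(\cdot)$ is affine with gradient $\rho m$.

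Two standard facts will be used.

- If the translates of a measurable set by $\rho\mathbb Z^k$ cover $\mathbb R^k$, its volume is at least $\rho^k$. If they are pairwise disjoint, its volume is at most $\rho^k$.
- A real scalar second order elliptic operator with smooth periodic coefficients is Fredholm of index zero on smooth periodic functions. If it has no zero order term, its kernel consists of the constants. If it is symmetric with respect to a smooth positive density, it has an orthonormal basis of smooth eigenfunctions (see [12, Chapter 3] and Taylor [22, Chapter 5]).

**Definition 2.1.** The *contact set* of a smooth function $g\in\mathcal P_\rho$ is

$$\Gamma(g):=\{a\in\mathbb R^k:\ R_g(a,u)\ge0\ \text{ for all }u\in\mathbb R^k\}.$$

This set is closed and periodic, and $\nabla^2g\succeq0$ on it.

**Lemma 2.1.** *For every smooth $g\in\mathcal P_\rho$,*

$$\int_{\Gamma(g)\cap\Omega}\det\nabla^2g(u)\,du\ge\rho^k.\tag{2.1}$$

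**Proof.** For every $y\in\mathbb R^k$ the function $g-\langle y,\cdot\rangle$ attains its minimum. Hence $\nabla g$ maps $\Gamma(g)$ onto $\mathbb R^k$, and the translates of $\nabla g(\Gamma(g)\cap\Omega)$ by $\rho\mathbb Z^k$ cover $\mathbb R^k$. The area formula gives (2.1). □

Now let $v\in\mathcal P_\rho$ be smooth with positive definite Hessian. We associate with $v$ an operator $L$ and a measure $\mu$ on $\Omega$:

$$L\phi:=\langle(\nabla^2v)^{-1},\nabla^2\phi\rangle,\qquad d\mu:=\rho^{-k}\det\nabla^2v\,du.\tag{2.2}$$

Clearly $Lv=k$. The mapping $\nabla v$ is a diffeomorphism of $\mathbb R^k$, and the translates of $\nabla v(\Omega)$ by $\rho\mathbb Z^k$ tile $\mathbb R^k$. Thus $\mu$ is a probability measure. Since the cofactor matrix of $\nabla^2v$ is divergence free, smooth periodic functions satisfy

$$\int\psi\,L\phi\,d\mu=-\int\langle(\nabla^2v)^{-1}\nabla\phi,\nabla\psi\rangle\,d\mu.\tag{2.3}$$

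In particular, $L$ is symmetric and $\int L\phi\,d\mu=0$.

**Lemma 2.2.** (i) *For every smooth periodic $\phi$,*

$$\mu\big(\Omega\setminus\Gamma(v+\phi)\big)\le8\int\big(e^{L\phi}-1-L\phi\big)\,d\mu.\tag{2.4}$$

(ii) *If $0<\rho'<\rho$ and $w\in\mathcal P_{\rho'}$ is smooth and convex, then $\mu(\Omega\cap\Gamma(v-w))\ge(1-\rho'/\rho)^k$.*

**Proof.** (i) Put $A:=\Omega\setminus\Gamma(v+\phi)$. On $\Gamma(v+\phi)$ the matrix $(\nabla^2v)^{-1}\nabla^2(v+\phi)$ has nonnegative eigenvalues with sum $k+L\phi$. Since $s\le e^{s-1}$, their product is at most $e^{L\phi}$. Lemma 2.1 therefore gives $\int_{\Omega\setminus A}e^{L\phi}d\mu\ge1$, and so

$$\int_Ae^{L\phi}\,d\mu\le\int e^{L\phi}\,d\mu-1=\int\big(e^{L\phi}-1-L\phi\big)\,d\mu.$$

For every real $s$ we have $1\le2e^s+6(e^s-1-s)$. Indeed, both terms are nonnegative, the first is at least $1$ if $s\ge-\log2$, and the second is at least $1$ otherwise. Integrating this inequality over $A$, with $s=L\phi$, yields (2.4).

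(ii) On $\Gamma(v-w)$ we have $0\preceq\nabla^2(v-w)\preceq\nabla^2v$. Apply Lemma 2.1 to $v-w\in\mathcal P_{\rho-\rho'}$. □

It will be essential that the right-hand side of (2.4) is quadratic in $L\phi$ when $L\phi$ is small. The next lemma provides the infinitesimal form of the estimate that we seek.

**Lemma 2.3.** *Let $x:\mathbb R^k\to\mathbb R^n$ and $M:\mathbb R^k\to\mathbb R^k$ be smooth, with $x(u)$ and $M(u)-u$ periodic. Suppose that*

$$\|Dx(u)h\|^2<\langle h,DM(u)h\rangle\quad\text{for all }u\text{ and all }h\ne0.\tag{2.5}$$

*Then there is a smooth $w\in\mathcal P_{3k}$ such that*

$$\|Dx(u)h\|^2\le\langle h,\nabla^2w(u)h\rangle\quad\text{for all }u,h.\tag{2.6}$$

**Proof.** Put $S:=Dx^{\mathsf T}Dx$ and suppose that there is no such $w$. Consider the space of continuous periodic symmetric matrix fields. The fields $3kI+\nabla^2\phi-S$, with $\phi$ smooth and periodic, form an affine subspace that misses the open cone of everywhere positive definite fields. Separation gives a nonzero positive semidefinite matrix valued measure $\sigma$ on $\mathbb R^k/\mathbb Z^k$ that is nonpositive on this affine subspace. Consequently,

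$$\int\langle\nabla^2\phi,d\sigma\rangle=0\ \text{ for all smooth periodic }\phi,\qquad\int\langle S-2kI,d\sigma\rangle>0.$$

Both properties persist if we mollify $\sigma$ and add a small positive multiple of $I\,du$. We may thus assume that $\sigma$ has a smooth positive definite density, again denoted by $\sigma$.

The operator $\phi\mapsto\langle\sigma,\nabla^2\phi\rangle$ has index zero and a one dimensional kernel. Its range is contained in the set of smooth periodic functions with zero mean, and hence equals that set. So there is a smooth periodic $\phi$ for which $\langle\sigma,\nabla^2\phi\rangle$ equals $\langle\sigma,S-2kI\rangle$ minus its positive mean. The function $g:=k\|\cdot\|^2+\phi$ belongs to $\mathcal P_{2k}$ and satisfies

$$\langle\sigma,\nabla^2g-S\rangle<0\quad\text{everywhere}.\tag{2.7}$$

Let $J\succeq S$ be the symmetric part of $DM$. Consider a point at which $P:=\nabla^2g$ is positive definite. By (2.7), the positive semidefinite matrix $P^{-1/2}JP^{-1/2}$ has an eigenvalue greater than $1$. Hence $\det(P+J)\ge2\det P$. Adding a skew-symmetric matrix to a positive definite matrix does not decrease its determinant. It follows that

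$$|\det(\nabla^2g+DM)|\ge2\det\nabla^2g\quad\text{on }\Gamma(g),$$

the inequality being trivial where $\nabla^2g$ is singular.

The mapping $\nabla g$ is monotone on $\Gamma(g)$, and $M$ is strictly monotone. Hence $\Psi:=\nabla g+M$ is injective on $\Gamma(g)$, and the translates of $\Psi(\Gamma(g)\cap\Omega)$ by $(2k+1)\mathbb Z^k$ are pairwise disjoint. The area formula and Lemma 2.1 give $(2k+1)^k\ge2(2k)^k$. This is impossible, since $(1+\frac1{2k})^k\le e^{1/2}<2$. □

Condition (2.6) is a real analogue of the condition that defines the complex Sobolev space of Dinh and Sibony [5]. It controls $x$ on the first half of every segment. Namely, for $h:=u-a$ the Cauchy–Schwarz inequality gives

$$\big\|x(a+\tfrac12h)-x(a)\big\|^2\le\tfrac12\int_0^{1/2}\langle h,\nabla^2w(a+sh)h\rangle\,ds\le R_w(a,u).\tag{2.8}$$

The argument does not reach the endpoint $u$, because the weight $1-s$ in the integral formula for $R_w(a,u)$ vanishes there. The next section deals with the second half of the segment.

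**3. Construction of the value function.** We begin with a self-improvement property. If (1.4) holds for a function in $\mathcal P_\rho$ with $\rho$ large, then at some base point it holds with room to spare. Put

$$\theta:=2^{10}\sqrt k,\qquad\rho_k:=10^3k^2\theta^2e^{k\theta^2/2}.$$

**Proposition 3.1.** *Let $x:\mathbb R^k\to\mathbb R^n$ be smooth and periodic, and let a smooth $w\in\mathcal P_{3k}$ satisfy (2.6). Let $\rho\ge\rho_k$, and let $v\in\mathcal P_\rho$ be smooth, with positive definite Hessian, and such that*

$$\|x(u)-x(a)\|^2\le R_v(a,u)\quad\text{for all }a,u.\tag{3.1}$$

*Then there is a point $a\in\Omega$ such that*

$$\|x(u)-x(a)\|^2+\|u-a\|^2\le\tfrac12R_v(a,u)\quad\text{for all }u.\tag{3.2}$$

**Proof.** Let $L$ and $\mu$ be given by (2.2). For $t>0$ the operator $I-tL$ is injective by (2.3), and hence bijective. Let $z_t:\mathbb R^k\to\mathbb R^n$ be the smooth periodic solution of

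$$z_t-tLz_t=x,$$

where $L$ acts componentwise.

*Step 1.* We claim that

$$\|z_t(a)-x(a)\|\le\sqrt{kt}\quad\text{for all }a.\tag{3.3}$$

Fix $a$ and a unit vector $e\in\mathbb R^n$, put $s:=\sqrt{kt}$, and consider

$$b(u):=\langle e,x(a)-z_t(u)\rangle+s+\frac{R_v(a,u)}{2s}.$$

Since $LR_v(a,\cdot)=k$, inequality (3.1) gives

$$b(u)-tLb(u)=\langle e,x(a)-x(u)\rangle+\frac s2+\frac{R_v(a,u)}{2s}\ge0.$$

The function $b$ tends to $+\infty$ at infinity, and $Lb\ge0$ at a minimizer of $b$. Hence $b\ge0$ everywhere. The inequalities $b(a)\ge0$, for all $e$, prove (3.3).

*Step 2.* Let $\mathcal T:=\{2^j:j\in\mathbb Z\}$. We claim that

$$\sum_{t\in\mathcal T}\frac1t\int\|z_t-x\|^2d\mu\le\frac{12k^2}{\rho}.\tag{3.4}$$

Let $\nu_i\ge0$ be the eigenvalues of $-L$, and let $c_i\in\mathbb R^n$ be the coefficients of $x$ in an orthonormal eigenbasis of $L^2(\mu)$. The left-hand side of (3.4) equals

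$$\sum_i\nu_i\|c_i\|^2\sum_{t\in\mathcal T}\frac{t\nu_i}{(1+t\nu_i)^2}.$$

The inner sum is at most $4$, because $s/(1+s)^2\le\min\{s,1/s\}$. By (2.3) and (2.6),

$$\sum_i\nu_i\|c_i\|^2=\int\langle(\nabla^2v)^{-1},Dx^{\mathsf T}Dx\rangle\,d\mu\le\int Lw\,d\mu.$$

The last integral equals $3k^2/\rho$, since $w-(3k/\rho)v$ is periodic and $Lv=k$. This proves (3.4).

*Step 3.* Let $A_t$ be the set of points $a\in\Omega$ at which the following property fails:

$$\theta\sqrt t\,\|R_{z_t}(a,u)\|\le R_v(a,u)\quad\text{for all }u.\tag{3.5}$$

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and put $\phi_\gamma:=\theta\sqrt t\,\langle\gamma,z_t\rangle$. Suppose that $a\in A_t$, and choose $u$ violating (3.5). With probability greater than $1/7$ we have $\langle\gamma,R_{z_t}(a,u)\rangle\le-\|R_{z_t}(a,u)\|$. In that event $R_{v+\phi_\gamma}(a,u)<0$, so $a\notin\Gamma(v+\phi_\gamma)$. Fubini's theorem and Lemma 2.2(i) give

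$$\mu(A_t)\le7\,\mathbb E\,\mu\big(\Omega\setminus\Gamma(v+\phi_\gamma)\big)\le56\int\mathbb E\big[e^{L\phi_\gamma}-1-L\phi_\gamma\big]\,d\mu.$$

At each point, $L\phi_\gamma$ is a centered Gaussian variable with variance $\kappa:=\theta^2\|z_t-x\|^2/t$. By (3.3), $\kappa\le k\theta^2$. The last expectation therefore equals $e^{\kappa/2}-1\le\frac12\kappa\,e^{k\theta^2/2}$. Together with (3.4) this yields

$$\sum_{t\in\mathcal T}\mu(A_t)\le28\,\theta^2e^{k\theta^2/2}\cdot\frac{12k^2}{\rho}<\frac12.$$

*Step 4.* The convex function $64w+4\|\cdot\|^2$ belongs to $\mathcal P_{192k+8}$. By Lemma 2.2(ii), the contact set of $v-64w-4\|\cdot\|^2$ has $\mu$-measure at least $1-200k^2/\rho>\frac12$. Hence there is a point $a\in\Omega$ at which (3.5) holds for every $t\in\mathcal T$ and, in addition,

$$64R_w(a,u)+4\|u-a\|^2\le R_v(a,u)\quad\text{for all }u.\tag{3.6}$$

Fix $u\ne a$, and put $r:=R_v(a,u)>0$ and $\hat u:=\frac12(a+u)$. By convexity, $R_v(a,\hat u)\le r/2$. Thus (3.5) gives

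$$\|z_t(u)-2z_t(\hat u)+z_t(a)\|=\|R_{z_t}(a,u)-2R_{z_t}(a,\hat u)\|\le\frac{2r}{\theta\sqrt t}.$$

Choose $t\in\mathcal T$ with $2^{-11}r<kt\le2^{-10}r$. By (3.3),

$$\|x(u)-2x(\hat u)+x(a)\|\le4\sqrt{kt}+\frac{2r}{\theta\sqrt t}\le\frac{\sqrt r}8+\frac{\sqrt r}8.$$

By (2.8) and (3.6), $\|x(\hat u)-x(a)\|\le\sqrt r/8$. It follows that $\|x(u)-x(a)\|\le\sqrt r/2$. Since (3.6) also gives $\|u-a\|^2\le r/4$, we obtain (3.2). □

We next spread this improvement from one point to all points. For a smooth periodic $x$, put

$$\delta(a,u):=\|x(u)-x(a)\|^2+\|u-a\|^2.$$

**Definition 3.1.** A function $v$ is *$\alpha$-supported* at $a$ if there is $q\in\mathbb R^k$ such that

$$v(u)\ge v(a)+\langle q,u-a\rangle+\alpha\,\delta(a,u)\quad\text{for all }u.\tag{3.7}$$

We denote by $\mathcal V_\rho$ the set of functions in $\mathcal P_\rho$ that are $1$-supported at every point.

For $v\in\mathcal P_\rho$, the set of points at which $v$ is $\alpha$-supported is periodic. Members of $\mathcal V_\rho$ are convex. Taking $u=a\pm e_i$ in (3.7) with $\alpha\ge1$, where $e_i$ are the coordinate vectors, we see that $\rho\ge2$ and

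$$|q_i-\rho a_i|\le\rho/2,\qquad i=1,\dots,k.\tag{3.8}$$

**Proposition 3.2.** *Under the assumptions of Lemma 2.3, the set $\mathcal V_\rho$ is nonempty for some $\rho<\rho_k$.*

**Proof.** Let $w$ be given by Lemma 2.3. Since $x$ is Lipschitz, $\frac12\rho\|\cdot\|^2\in\mathcal V_\rho$ for large $\rho$. By (3.8) and the Arzelà–Ascoli theorem, the pairs $(\rho,v)$ with $v\in\mathcal V_\rho$, $v(0)=0$ and $\rho$ not exceeding a given number form a compact set for locally uniform convergence. Hence there is a least $\rho$ for which $\mathcal V_\rho\ne\varnothing$. Fix this $\rho$, and suppose that $\rho\ge\rho_k$. We make two observations.

(a) *Every $v\in\mathcal V_\rho$ is $2$-supported at some point.*

Mollify $x$, $w$ and $v$ with the same kernel, obtaining $x_\varepsilon$, $w_\varepsilon\in\mathcal P_{3k}$ and $v_\varepsilon\in\mathcal P_\rho$. The function $v$ is differentiable almost everywhere, and at such points $q=\nabla v(a)$ in (3.7). By Jensen's inequality, $x_\varepsilon$ and $w_\varepsilon$ satisfy (2.6), and

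$$\|x_\varepsilon(u)-x_\varepsilon(a)\|^2+\|u-a\|^2\le R_{v_\varepsilon}(a,u)\quad\text{for all }a,u.$$

In particular $\nabla^2v_\varepsilon\succeq2I$. Proposition 3.1 provides points $a_\varepsilon\in\Omega$ that satisfy (3.2) for the mollified data. By (3.8), the pairs $(a_\varepsilon,\nabla v_\varepsilon(a_\varepsilon))$ have a cluster point $(a,q)$ as $\varepsilon\downarrow0$. This pair satisfies (3.7) with $\alpha=2$.

(b) *Suppose that $v\in\mathcal V_\rho$ is $2$-supported at $a$, and let $\varepsilon>0$. Then there is $\tilde v\in\mathcal V_\rho$ such that $\tilde v\ge v$, $\tilde v(a)>v(a)$, $\tilde v=v$ outside $B(a,\varepsilon)+\mathbb Z^k$, and $\tilde v$ is $\frac54$-supported at all points near $a$.*

Let $q$ satisfy (3.7) with $\alpha=2$. For small $\eta>0$ put

$$\psi(u):=v(a)+\eta+\langle q,u-a\rangle+\tfrac32\delta(a,u).$$

The open set $O:=\{\psi>v\}$ contains $a$, and $\delta(a,u)<2\eta$ on $O$. Write $y(u):=(x(u),u)$, and choose $\beta$ such that $\|R_y(u,u')\|\le\beta\|u'-u\|^2$ for all $u,u'$. For $u\in O$ and every $u'$,

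$$\begin{aligned}R_\psi(u,u')&=\tfrac32\delta(u,u')+3\langle y(u)-y(a),R_y(u,u')\rangle\\&\ge\big(\tfrac32-3\beta\sqrt{2\eta}\big)\,\delta(u,u').\end{aligned}$$

Thus, for small $\eta$, the function $\psi$ is $\frac54$-supported at every point of $O$, the set $O$ lies in $B(a,\varepsilon)$, and its integer translates are disjoint. Define

$$\tilde v(u):=v(u)+\sum_{m\in\mathbb Z^k}(\psi-v)_+(u-m).$$

Then $\tilde v\in\mathcal P_\rho$ and $\tilde v\ge\max\{v,\psi\}$. Also $\tilde v=\psi$ on $O$, and $\tilde v=v$ outside $O+\mathbb Z^k$. Hence $\tilde v$ is $\frac54$-supported on $O+\mathbb Z^k$ and $1$-supported elsewhere. This proves (b).

Now fix $b\in\mathbb R^k$. By compactness, the functional $\int_\Omega v\,du-v(b)$ attains its maximum over $\mathcal V_\rho$ at some $v$. By (a), this function is $2$-supported at some point $a$. If $a\notin b+\mathbb Z^k$, then (b) with small $\varepsilon$ contradicts maximality. Therefore $v$ is $2$-supported at $b$. By (b), some member of $\mathcal V_\rho$ is then $\frac54$-supported on a neighborhood of $b$.

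Finitely many such neighborhoods, say $N$, cover $[0,1]^k$. The average of the corresponding functions belongs to $\mathcal P_\rho$ and is $\alpha$-supported everywhere, with $\alpha:=1+\frac1{4N}$. Dividing it by $\alpha$ gives a member of $\mathcal V_{\rho/\alpha}$. This contradicts the minimality of $\rho$. □

We are now in a position to prove the main result. Put $C_k:=169\sqrt k\,\rho_k$.

**Theorem 3.1.** *Let $U\subset\mathbb R^k$ be an arbitrary nonempty set and $H$ a real Hilbert space. Suppose that $x:U\to H$ and $p:U\to\mathbb R^k$ satisfy (1.3) for all $u,u'\in U$, and that $\|p\|\le\ell$ on $U$, where $\ell>0$. Then there are a convex function $V:\mathbb R^k\to\mathbb R$, Lipschitz with constant $C_k\ell$, and subgradients $q(u)\in\partial V(u)$, such that (1.4) holds for all $u,u'\in U$.*

**Proof.** It suffices to find numbers $V(u)$ and vectors $q(u)$, for $u\in U$, that satisfy (1.4) and $\|q(u)\|\le C_k\ell$. The supremum of the affine functions $V(u)+\langle q(u),\cdot-u\rangle$ is then the required function.

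Fix $u_0\in U$ and normalize $V(u_0)=0$. The constraints then imply $|V(u)|\le C_k\ell\|u-u_0\|$. By Tychonoff's theorem it is enough to treat a finite set $U$, and so we may take $H=\mathbb R^n$.

The assertion is invariant under replacing $u$, $x$ and $p$ by

$$(u-u_0)/r,\qquad(x-x(u_0))/\sqrt{r\ell},\qquad p/\ell,$$

for any $r>0$. We may therefore assume that $\ell=1$, $0\in U\subset B(0,\frac18)$ and $x(0)=0$.

We first extend the data to $\mathbb R^k$ by the argument of Kirszbraun and Minty [15]. Let $(u_i,x_i,p_i)$ be finitely many triples satisfying (1.3), and let $u$ be a new point. For a probability vector $(\alpha_i)$, the choice $(x,p):=\sum_i\alpha_i(x_i,p_i)$ gives

$$\begin{aligned}&\sum_i\alpha_i\big[\|x-x_i\|^2-\langle p-p_i,u-u_i\rangle\big]\\&\qquad=\tfrac12\sum_{i,j}\alpha_i\alpha_j\big[\|x_i-x_j\|^2-\langle p_i-p_j,u_i-u_j\rangle\big]\le0.\end{aligned}$$

The first sum is convex in $(x,p)$ and linear in $\alpha$. By the minimax theorem, some $(x,p)$ in the convex hull of the points $(x_i,p_i)$ makes every bracket in that sum nonpositive. Add the points of a countable dense set one at a time, and take the closure of the resulting set of triples. We obtain a continuous $x$ and a Borel selection $p$ that satisfy (1.3) and $\|p\|\le1$ on $\mathbb R^k$. In particular, $\|x\|\le1$ on $B(0,\frac12)$.

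Next we make the data periodic. Let $\chi:\mathbb R^k\to[0,1]$ be Lipschitz with constant $8$, equal to $1$ on $B(0,\frac18)$, and equal to $0$ outside $B(0,\frac14)$. Write $\Delta$ for the increment from $u$ to $u'$. For $u,u'\in B(0,\frac12)$,

$$\begin{aligned}\|\Delta(\chi x)\|^2&\le2\chi(u)^2\|\Delta x\|^2+128\|\Delta u\|^2,\\ \langle\Delta(\chi^2p),\Delta u\rangle&\ge\chi(u)^2\|\Delta x\|^2-16\|\Delta u\|^2.\end{aligned}$$

Let $\tilde x$ and $\tilde p$ be the periodic extensions of $\chi x$ and $\chi^2p$ from $[-\frac12,\frac12)^k$. Whenever $\|\Delta u\|<\frac14$, we obtain

$$\|\Delta\tilde x\|^2\le2\langle\Delta\tilde p,\Delta u\rangle+160\|\Delta u\|^2.$$

By Jensen's inequality, the mollifications $\tilde x_\varepsilon$ and $\tilde p_\varepsilon$ satisfy the same estimate. Hence $\tilde x_\varepsilon/13$ and $M(u):=u+\frac2{169}\tilde p_\varepsilon(u)$ satisfy (2.5).

Apply Proposition 3.2 and multiply the resulting function by $169$. This gives (1.4) on $U$ for $\tilde x_\varepsilon$. By (3.8), the vectors $q(u)$ have norm at most $169\rho_k(\frac18+\frac12\sqrt k)\le C_k$. Since $\tilde x_\varepsilon\to x$ on the finite set $U$, passing to a convergent subsequence completes the proof. □

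**Remark 3.1.** A potential of $p$, when there is one, cannot in general serve as $V$. Take $U=[e^{-T},1]$, $x(u)=\log u$ and $p(u)=-1/u$. Then (1.3) holds by the Cauchy–Schwarz inequality. The potential $v(u)=-\log u$ has $R_v(1,e^{-T})<T$, whereas $|x(e^{-T})-x(1)|^2=T^2$. Thus no fixed multiple of the potential satisfies (1.4) for all $T$.

For $k=1$, the theorem can also be deduced from the Hardy–Littlewood inequality in $L^2$, by taking $V''$ equal to twice the square of the uncentered maximal function of $\|x'\|$. Proposition 3.1 takes the place of that inequality when there are several parameters.

**Remark 3.2.** Our proof gives $C_k=\exp(O(k^2))$, and we do not know the best order. Some dependence on $k$ is necessary. Let $U$ consist of the points $u=(\epsilon_1,\dots,\epsilon_j,0,\dots,0)$, with $0\le j\le k$ and $\epsilon_i=\pm1$. Put $x(u):=(-1)^j/2$ and $p(u):=\epsilon_je_j$, with $p(0):=0$.

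The right-hand side of (1.3) is nonnegative for points with the same $j$, and at least $1$ for points with different $j$. So (1.3) holds with $\ell=1$. Summing (1.4) along the path $j=0,\dots,k$ and averaging over all signs shows that the Lipschitz constant of $V$ is at least $\sqrt k$.

**4. Reduction to convex programs.** Once (1.4) is available, a convex program is obtained by the usual interpolation with a supremum of minorants (cf. Taylor et al. [21]).

**Lemma 4.1.** *Suppose that $\bar x:U\to H$ satisfies (1.4) on $U$, with $\|q\|\le\ell'$. Then there is a lower semicontinuous convex function $g:H\times\mathbb R^k\to\mathbb R\cup\{+\infty\}$ with the following properties:*

(i) *$g(x,u)\le g(x,u')+\ell'\|u-u'\|$ for all $x,u,u'$;*

(ii) *for every $u\in U$, problem (1.2) has the unique solution $\bar x(u)$ and the optimal value $V(u)$.*

*If $\bar x$ is bounded, then $g$ is real valued and Lipschitz.*

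**Proof.** Define

$$f(x,u):=\sup_{a\in U}\big\{V(a)+\langle q(a),u-a\rangle+\|x-\bar x(a)\|^2\big\}.$$

Let $u\in U$. Inequality (1.4) gives $f(\bar x(u),u)\le V(u)$, while the term with $a=u$ gives

$$f(x,u)\ge V(u)+\|x-\bar x(u)\|^2.$$

The function $g(x,u):=f(x,u)-\|x\|^2$ is a supremum of continuous affine functions with gradients $(-2\bar x(a),q(a))$, and it is finite at some point. All assertions follow. □

Consider first, in a Hilbert space $H$, the variational inequality

$$F(x)\in\partial_x\Phi(x,u),\tag{4.1}$$

where $\Phi:H\times\mathbb R^k\to\mathbb R\cup\{+\infty\}$ is proper and convex. If $\Phi$ is the indicator function of the graph of $K(\cdot)$, then (4.1) reads $F(x)\in N_{K(u)}(x)$. We call $p$ a *multiplier* for a solution $x$ if $(F(x),p)\in\partial\Phi(x,u)$.

**Theorem 4.1.** *Let $c,\ell>0$, and suppose that*

$$\langle F(x')-F(x),x'-x\rangle\le-c\|x'-x\|^2$$

*for all $x,x'$ in the domain of $F$. Let $U\subset\mathbb R^k$ be a nonempty set such that, for each $u\in U$, problem (4.1) has a solution $\bar x(u)$ with a multiplier of norm at most $\ell$. Then there is a lower semicontinuous convex function $g$ on $H\times\mathbb R^k$, satisfying $g(x,u)\le g(x,u')+C_k\ell\|u-u'\|$, such that*

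$$\{\bar x(u)\}=\operatorname*{arg\,min}_{x\in H}\big\{c\|x\|^2+g(x,u)\big\}\quad\text{for all }u\in U.$$

**Proof.** Let $p(u)$ be the multipliers. By monotonicity of $\partial\Phi$,

$$\langle p(u')-p(u),u'-u\rangle\ge-\langle F(\bar x(u'))-F(\bar x(u)),\bar x(u')-\bar x(u)\rangle\ge c\|\bar x(u')-\bar x(u)\|^2.$$

Apply Theorem 3.1 and Lemma 4.1 to $\sqrt c\,\bar x$, and rescale the variable $x$. □

**Remark 4.1.** If $\Phi(x,u)\le\Phi(x,u')+\ell\|u-u'\|$ for all $x,u,u'$, then every solution $x$ of (4.1) has a multiplier of norm at most $\ell$. Indeed, the function $u'\mapsto\inf_{x'}\{\Phi(x',u')-\langle F(x),x'\rangle\}$ is finite, convex and $\ell$-Lipschitz, and any of its subgradients at $u$ is a multiplier. For this class, the theorem says that $F$ can be replaced by a multiple of the identity, at the cost of changing $\Phi$ and multiplying its Lipschitz constant in $u$ by $C_k$.

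We now return to (1.1), where the sets $K(u)$ need not be convex. As in [19, §5], we consider the generalized equations

$$F(x,u)=D_xG(x,u)^*\lambda,\qquad\lambda\in N_Q(G(x,u)).\tag{4.2}$$

Let $\mathcal S(u)$ be the set of $x$ that satisfy (4.2) for some $\lambda$. Fix $x_0\in\mathcal S(u_0)$, and let $\Lambda_0$ be the corresponding set of multipliers. Our assumptions are these.

(A1) $F$ is continuously differentiable, $G$ is twice continuously differentiable, and $Q$ is closed and convex.

(A2) Robinson's constraint qualification holds: $D_xG(x_0,u_0)\mathbb R^n+T_Q(G(x_0,u_0))=Y$.

(A3) For every $\lambda\in\Lambda_0$ and every $d\ne0$ with $D_xG(x_0,u_0)d\in\mathcal L(\lambda)$,

$$\langle\lambda,D^2_{xx}G(x_0,u_0)(d,d)\rangle-\langle d,D_xF(x_0,u_0)d\rangle>0.$$

For a general set $Q$ we put $\mathcal L(\lambda):=\{y\in Y:\langle\lambda,y\rangle=0\}$.

A smaller subspace suffices in the *semidefinite case*. By this we mean that $G(x_0,u_0)=0$ and $Q=\{0\}\times Q_1\times\dots\times Q_r$, where each $Q_i$ is the cone of negative semidefinite matrices of some order, possibly one. In that case we put

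$$\mathcal L(\lambda):=\{y:\ y_0=0,\ \lambda_iy_i=0,\ i=1,\dots,r\}.$$

The constraints of nonlinear and semidefinite programming take this form after the usual local reduction, which moves the curvature (sigma) term into $D^2G$; see Bonnans and Shapiro [2, §3.4.4]. Assumption (A3) is then the strong second order condition (cf. Sun [20]), imposed for every multiplier. Under (A1) and (A2), problems (1.1) and (4.2) are equivalent near $(x_0,u_0)$.

**Lemma 4.2.** *Suppose that (A1)–(A3) hold. Then there are $\kappa>0$ and a neighborhood of $(x_0,u_0)$ on which the multipliers of (4.2) are uniformly bounded and any two solutions $(x,u,\lambda)$ and $(x',u',\lambda')$ satisfy*

$$\kappa^{-1}\|x'-x\|^2\le\langle\pi'-\pi,u'-u\rangle+\kappa\|u'-u\|^2,\tag{4.3}$$

*where $\pi:=D_uG(x,u)^*\lambda$ and $\pi':=D_uG(x',u')^*\lambda'$.*

**Proof.** If the multipliers were unbounded on every neighborhood, normalization would give a unit vector in $N_Q(G(x_0,u_0))\cap\ker D_xG(x_0,u_0)^*$. This contradicts (A2).

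Write $\omega:=(x,u)$, and let $\Delta$ denote the increment from the first solution to the second. The normal cone inclusions show that

$$b:=-\langle\lambda,\Delta G\rangle\ge0,\qquad b':=\langle\lambda',\Delta G\rangle\ge0.$$

Expand $\Delta G$ to second order, at $\omega$ in $b$ and at $\omega'$ in $b'$. Since $DG(\omega)^*\lambda=(F(\omega),\pi)$, and similarly at $\omega'$, we obtain

$$\begin{aligned}\langle\Delta\pi,\Delta u\rangle={}&b+b'-\langle\Delta F,\Delta x\rangle\\&+\tfrac12\langle\lambda+\lambda',D^2G(\omega_0)(\Delta\omega,\Delta\omega)\rangle+o(\|\Delta\omega\|^2)\end{aligned}\tag{4.4}$$

as $\omega,\omega'\to\omega_0:=(x_0,u_0)$.

Suppose that the lemma is false. Then for each $j$ there are two solutions, with $\omega$ and $\omega'$ within distance $1/j$ of $\omega_0$, such that

$$\langle\Delta\pi,\Delta u\rangle+j\|\Delta u\|^2<j^{-1}\|\Delta x\|^2.\tag{4.5}$$

Put $t:=\|\Delta\omega\|>0$. By (4.4) and (4.5),

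$$b+b'+j\|\Delta u\|^2=O(t^2).$$

In particular, $\Delta u=o(t)$. Along a subsequence, $\Delta x/t$ tends to a unit vector $d$, and $\lambda$ and $\lambda'$ tend to elements of $\Lambda_0$. Let $\bar\lambda\in\Lambda_0$ be the average of these two limits. Then $\Delta G/t\to y:=D_xG(\omega_0)d$. Since $b/t\to0$ and $b'/t\to0$, we have $\langle\bar\lambda,y\rangle=0$.

In the semidefinite case, $y_0=0$. Moreover, $\lambda_iG_i(\omega)=0$ and $0\le-\langle\lambda_i,G_i(\omega')\rangle\le b$. Factoring the two semidefinite matrices through their square roots gives, in the Frobenius norm,

$$\|\lambda_i\Delta G_i\|^2=\|\lambda_iG_i(\omega')\|^2\le\|\lambda_i\|\,\|G_i(\omega')\|\,b=o(t^2).$$

The same estimate holds for $\lambda_i'$, and so $\bar\lambda_iy_i=0$. Thus $y\in\mathcal L(\bar\lambda)$ in both cases.

Finally, divide (4.4) by $t^2$, and use (4.5) and $b+b'\ge0$. In the limit,

$$\langle\bar\lambda,D^2_{xx}G(\omega_0)(d,d)\rangle-\langle d,D_xF(\omega_0)d\rangle\le0,$$

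which contradicts (A3). □

**Theorem 4.2.** *Suppose that (A1)–(A3) hold. Then there are neighborhoods $X$ of $x_0$ and $W$ of $u_0$, and a Lipschitz convex function $g:\mathbb R^n\times\mathbb R^k\to\mathbb R$, such that*

$$\mathcal S(u)\cap X=\operatorname*{arg\,min}_{x\in\mathbb R^n}\big\{\|x\|^2+g(x,u)\big\}\quad\text{for all }u\in W.$$

**Proof.** Choose bounded neighborhoods $X$ and $W$ on whose product Lemma 4.2 applies. By (4.3), the set $\mathcal S(u)\cap X$ has at most one point. We check by a standard normal map argument that it is nonempty for $u$ near $u_0$.

Let $\lambda\in\Lambda_0$. For $x\in K(u_0)$ near $x_0$, the inequality $\langle\lambda,G(x,u_0)-G(x_0,u_0)\rangle\le0$ gives

$$\langle F(x_0,u_0),x-x_0\rangle\le C\|x-x_0\|^2$$

for some constant $C$. Hence, for small $\tau>0$, the point $x_0$ is the unique nearest point of $K(u_0)$ to $z_0:=x_0+\tau F(x_0,u_0)$.

By Robinson's stability theorem [2, §2.3], condition (A2) persists near $(x_0,u_0)$, and $\operatorname{dist}(x_0,K(u))\to0$ as $u\to u_0$. It follows that the nearest points of $K(u)$ to $z$ tend to $x_0$ as $(z,u)\to(z_0,u_0)$. They solve (4.2) with $F$ replaced by $(z-x)/\tau$. For small $\tau$ this system, with parameter $(z,u)$, satisfies (A1)–(A3). By Lemma 4.2, the nearest point $P(z,u)$ is unique and continuous near $(z_0,u_0)$.

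Consider the continuous mapping

$$(z,u)\mapsto\big(\tau^{-1}(z-P(z,u))-F(P(z,u),u),\ u\big).$$

If its value is $(b,u)$, then $P(z,u)$ solves (4.2) with $F+b$ in place of $F$. By Lemma 4.2, applied with parameter $(b,u)$, this value determines $P(z,u)$ and hence $z$. So the mapping is injective near $(z_0,u_0)$. By invariance of domain, the image of every small neighborhood of $(z_0,u_0)$ contains $(0,u)$ for all $u$ near $u_0$. This proves existence.

Shrink $W$ accordingly, let $\bar x(u)$ be the solution in $X$, and select a multiplier for it. By (4.3), inequality (1.3) holds on $W$ with the bounded mapping

$$p(u):=\kappa\,\pi(u)+\kappa^2(u-u_0).$$

Theorem 3.1 and Lemma 4.1 complete the proof. □

**Remark 4.2.** Local existence, uniqueness and Hölder continuity under strong monotonicity conditions are well known (see [16, 23]). The new assertion in Theorem 4.2 is the representation. With $V$ as in Lemma 4.1, the function $\|x\|^2+g(x,u)-V(u)$ is a gap function for the local solution. For $u\in W$ it vanishes at $\bar x(u)$ and is bounded below by $\|x-\bar x(u)\|^2$. It is jointly convex up to a term that does not involve $x$.

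**5. Characterization of solution mappings.** The reduction identifies exactly which mappings occur as solutions under (A1)–(A3).

**Theorem 5.1.** *Let $\bar x$ be a mapping from a neighborhood of $u_0\in\mathbb R^k$ to $\mathbb R^n$. The following conditions, each required on some neighborhood of $u_0$, are equivalent.*

(a) *The vector $\bar x(u)$ consists of the first $n$ coordinates of a solution $\bar z(u)$ of generalized equations of the form (4.2), where $\bar z$ is continuous at $u_0$ and (A1)–(A3) hold at $(\bar z(u_0),u_0)$.*

(b) *The mapping $\bar x$ satisfies (1.3) with a bounded $p$.*

(c) *The vector $\bar x(u)$ solves (1.2) for a convex function $g:\mathbb R^n\times\mathbb R^k\to\mathbb R$.*

(d) *There is a closed convex set $Q\subset\mathbb R^{n+1}\times\mathbb R^k$, whose interior meets $\mathbb R^{n+1}\times\{u_0\}$, such that $\bar x(u)$ consists of the first $n$ coordinates of the metric projection of $0$ onto $\{z:(z,u)\in Q\}$.*

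(e) *The quantities $\mathbb E\sum_{j=1}^N\|\bar x(\xi_j)-\bar x(\xi_{j-1})\|^2$ are bounded uniformly over all $N$ and all finite martingales with values in the neighborhood.*

**Proof.** Let (v) denote the condition that $\bar x$ satisfies (1.4), with bounded $q$, on some bounded neighborhood $W$ of $u_0$. Under (v), the function $V$ is Lipschitz on $W$ and $\bar x$ is bounded on $W$.

Lemma 4.2 gives (a) ⇒ (b), Theorem 3.1 gives (b) ⇒ (v), and Lemma 4.1 gives (v) ⇒ (c).

(c) ⇒ (b). The optimal value $V$ of (1.2) is finite and convex, so its subgradients $q(u)$ are locally bounded. We have $(-2\bar x(u),q(u))\in\partial g(\bar x(u),u)$. Monotonicity of $\partial g$ gives (1.3) with $p=q/2$.

(v) ⇒ (d). Replacing $V$ by $2V+\|\cdot\|^2$, we may assume that the right-hand side of (1.4) is at least $2\|\Delta\bar x\|^2+\|\Delta u\|^2$. For a large constant $b$, put

$$s(u):=\big(b+V(u)-\|\bar x(u)\|^2\big)^{1/2},\qquad\bar z(u):=(\bar x(u),s(u)).$$

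If $b$ is large enough, then $s\ge1$ and $|\Delta s|^2\le\|\Delta\bar x\|^2+\|\Delta u\|^2$ on $W$. Thus $\bar z$ satisfies (1.4), and $\|\bar z\|^2=b+V$. For $a,u\in W$ it follows that

$$2\langle\bar z(a),\bar z(u)-\bar z(a)\rangle=V(u)-V(a)-\|\bar z(u)-\bar z(a)\|^2\ge\langle q(a),u-a\rangle.$$

Hence the closed convex set

$$Q:=\big\{(z,u):\ 2\langle\bar z(a),z-\bar z(a)\rangle\ge\langle q(a),u-a\rangle\ \text{ for all }a\in W\big\}$$

contains the graph of $\bar z$. The constraint with $a=u$ shows that $\bar z(u)$ is the point of least norm in the section of $Q$ at $u$. The coefficients of the constraints are bounded and $s\ge1$. Therefore $((0,\tau),u_0)$ is an interior point of $Q$ for large $\tau$.

(d) ⇒ (a). Take $F(z,u):=-z$ and $G(z,u):=(z,u)$. Then (A1) and (A3) hold. The interior point condition gives (A2) and the existence of multipliers for $u$ near $u_0$. The squared norm of the projection is a finite convex function of $u$ near $u_0$, and is therefore continuous. Since $Q$ is closed and the projection is unique, the projection is continuous at $u_0$.

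(v) ⇒ (e). Apply (1.4) to each step of the martingale and take expectations. The linear terms vanish, and we obtain

$$\mathbb E\sum_{j=1}^N\|\bar x(\xi_j)-\bar x(\xi_{j-1})\|^2\le\mathbb E\big[V(\xi_N)-V(\xi_0)\big].\tag{5.1}$$

(e) ⇒ (v). We use the construction from Pisier's renorming theorem [17]. Let (e) hold on an open ball $W$ about $u_0$. Define $-V(u)$ to be the supremum of the quantities in (e) over finite martingales in $W$ with $\xi_0=u$. Then $V$ is bounded. Concatenating martingales shows that

$$V(u)\le\mathbb E\big[V(\xi)-\|\bar x(\xi)-\bar x(u)\|^2\big]$$

for every finitely valued random vector $\xi\in W$ with mean $u$. Thus the function $V(\cdot)-\|\bar x(\cdot)-\bar x(u)\|^2$ agrees at $u$ with its convex hull on $W$. That convex hull has a subgradient $q(u)$ at the interior point $u$, which gives (1.4). Since $V$ is bounded, $q$ is bounded on any smaller concentric ball. □

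**Remark 5.1.** For $k=1$, condition (b) says that $\bar x$ is absolutely continuous with square integrable derivative near $u_0$. One implication follows from Riesz's criterion, because (1.3) bounds the sums $\sum\|\Delta\bar x\|^2/\Delta u$ over partitions. For the other, take $p$ to be a primitive of $\|\bar x'\|^2$. In particular, the class in Theorem 5.1 lies strictly between the Lipschitz mappings and the mappings that are Hölder of degree $\frac12$.

We close with two estimates that the value function transfers from convex programs to variational inequalities.

**Corollary 5.1.** *Suppose that $\bar x:U\to H$ satisfies (1.3) on a nonempty set $U\subset\mathbb R^k$, with $\|p\|\le\ell$. This holds, with a suitable $\ell$, in the settings of Theorems 4.1 and 4.2.*

(i) *For every finite martingale with values in $U$,*

$$\mathbb E\sum_{j=1}^N\|\bar x(\xi_j)-\bar x(\xi_{j-1})\|^2\le C_k\ell\,\mathbb E\|\xi_N-\xi_0\|.$$

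(ii) *Let $U\subset B(0,r)$ and $0<\varepsilon\le1$. There are at most $(5/\varepsilon)^k$ points $a_i\in U$, and corresponding affine functions $l_i$, such that*

$$\|\bar x(u)-\bar x(a_i)\|\le\tfrac12\varepsilon\sqrt{C_k\ell r}$$

*whenever $u\in U$ and $l_i(u)=\max_jl_j(u)$.*

**Proof.** Take $V$ and $q$ from Theorem 3.1. Part (i) follows as in (5.1).

For (ii) we use Dudley's method [7]. The points $\zeta(a):=a/r+q(a)/(C_k\ell)$, $a\in U$, lie in $B(0,2)$. Let $\{\zeta(a_j)\}$ be a maximal $\varepsilon$-separated subset of them. By comparison of volumes, it has at most $(5/\varepsilon)^k$ elements. Put $l_j(u):=V(a_j)+\langle q(a_j),u-a_j\rangle$.

For $u\in U$, choose $j$ with $\|\zeta(u)-\zeta(a_j)\|\le\varepsilon$. If $l_i(u)$ is maximal, then (1.4) gives

$$\begin{aligned}\|\bar x(u)-\bar x(a_i)\|^2&\le V(u)-l_i(u)\le V(u)-l_j(u)\\&\le\langle q(u)-q(a_j),u-a_j\rangle\le\tfrac14C_k\ell r\,\varepsilon^2.\end{aligned}$$

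The last step uses the inequality $4\langle y,y'\rangle\le\|y+y'\|^2$. □

Part (i) applies when the parameter is a forecast that is revised as information arrives. It bounds the expected total squared revision of the solution independently of the number of revisions. For a random walk with $N$ steps of length $N^{-1/2}$, the Hölder estimate alone gives a bound of order $\sqrt N$.

Part (ii) tabulates the solution to accuracy of order $\varepsilon$ on $O(\varepsilon^{-k})$ polyhedral cells. This is the order needed for a general Lipschitz mapping, whereas a uniform grid based on the Hölder estimate uses $O(\varepsilon^{-2k})$ cells.
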